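\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}

\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Pes}{\mathrm{Pes}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}

\title{Oddness Forces Optimism or Pessimism:\\ Non Deterministic Equilibria of\\ Strict Ordinal Two-Agent Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a discrete non deterministic equilibrium, each agent selects a set of strategies instead of a probability distribution. This paper asks which such notions behave like mixed Nash equilibrium in finite games with strict ordinal preferences. An agent follows a rule that sees only his ranking of the outcomes left possible by the opponent's set. A rule ignores names, selects the best response to a single strategy, and still accepts a set after unused strategies are deleted. If two rules give every two-agent game an odd number of equilibria, then they define one of exactly four notions of equilibrium: each agent is either an optimist, who collects pure best responses, or a pessimist, who plays primitive sets in the sense of Scarf. These four notions are also the only ones, among those defined by rules, whose equilibria are always exactly the Nash supports of a non degenerate bimatrix game with the given preferences. With three or more agents, no notion in which an agent's happiness depends only on his own ranking can both guarantee existence and return only supports of Nash equilibria.
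\end{abstract}

\section{Introduction}

Mixed Nash equilibria always exist in finite games, but their definition requires numerical payoffs. For games where agents merely compare outcomes, Le Roux~\cite{LeRoux07} proposed to keep only the support of a mixed strategy. An agent names the strategies that he may use, and a profile of such sets is an equilibrium when every agent is happy with it. He proved existence for several definitions of happiness, and observed that any more generous definition preserves existence. So existence cannot tell which definition, if any, is the discrete counterpart of Nash's. A sharper test is available: a non degenerate bimatrix game has an \emph{odd} number of Nash equilibria~\cite{LH64}, and these have distinct supports. This statement implies existence, mentions no probabilities, and is not preserved by making happiness more generous.

Other ordinal solution concepts include Shapley's saddles~\cite{Shapley64,BBS}, stochastic dominance equilibria~\cite{Fishburn78} and their limits under growing risk aversion~\cite{PPSV06}, robust mediated equilibria~\cite{Conitzer24}, and mixed equilibria based on voting rules~\cite{GQLK26}. These works propose and study particular concepts. Axiomatic characterisations are known for mixed Nash equilibrium with numerical payoffs~\cite{BB24} and for Nash equilibrium as a choice of strategy profiles in ordinal games~\cite{Crescenzi25}. The problem here is to find \emph{all} the ordinal, set-valued notions that pass the test above.

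\subsection{Contribution}

This paper solves that problem for finite games without ties, under three conditions on happiness. In a two-agent game, an agent looks at his ranking of the outcomes that the opponent's set leaves possible, and a \emph{rule} tells him which sets of his own are acceptable. The rule ignores the names of the strategies, it selects the best response when the opponent uses one strategy, and it does not withdraw a set when strategies outside this set are deleted. The two agents may follow different rules. Nothing is assumed about dominance, transitivity, the sizes of the sets, or hidden utilities.

Two rules stand out. Against $k$ strategies of the opponent, both accept only sets of $k$ strategies. The \emph{optimist} accepts a set if each of its elements is the best response to one of the $k$ strategies. The \emph{pessimist} records the worst outcome that his set may yield against each of the $k$ strategies, and he accepts the set if no single strategy improves on all these $k$ outcomes. Theorem~\ref{thm:main} states that the following are equivalent for any two rules.
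\begin{itemize}
\item Every game has an odd number of equilibria.
\item In every game, the equilibria are exactly the supports of the Nash equilibria of some non degenerate bimatrix game with the same preferences.
\item The equilibria are those obtained by declaring each agent, once and for all games, an optimist or a pessimist.
\end{itemize}
On these games, the main notion of~\cite{LeRoux07} turns out to be the one with two optimists. The theorem thus gives it a foundation and shows that it has exactly three alternatives.

Theorem~\ref{thm:three} shows that this is specific to two agents. With three or more agents, any notion that is based on individual ordinal happiness and guarantees existence must accept some profile that is not a Nash support for any choice of payoffs. Moreover, oddness is then incompatible with the first two conditions on rules.

The two rules are known combinatorial objects, and the implications from the third statement to the other two are essentially known. The pessimist's sets are Scarf's primitive sets~\cite{Scarf67}, in the form given by Petri and Voorneveld~\cite{PV18} and Ivanov~\cite{Ivanov22}. Edmonds, Gaubert and Gurvich~\cite{EGG10} realised them by polytopes and related Scarf's algorithm to that of Lemke and Howson. The optimist's sets correspond to the tropical bases of Allamigeon, Gaubert and Meunier~\cite{AGM}, who also realised them by ordinary games. The new results are the converse implication and Theorem~\ref{thm:three}. The proof of the converse borrows the language of chains modulo $2$ from~\cite{Ivanov22}, and it tests a rule against ordinal versions of the imitation and unit vector games of~\cite{MT10,SvS16}.

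\subsection{Contents}

Section~\ref{sect:rules} introduces rules and their equilibria. Section~\ref{sect:extreme} presents optimism and pessimism and relates them to mixed equilibria. Section~\ref{sect:parity} turns oddness into constraints on a single agent's rule. Section~\ref{sect:class} solves these constraints and proves the classification. Section~\ref{sect:three} deals with three or more agents.

\section{Rules and Their Equilibria}\label{sect:rules}

This section sets up two-agent games and the general notion of equilibrium to be classified. Braces around singletons are omitted in expressions such as $A\cup x$ and $A\setminus x$. A $k$-set is a set with $k$ elements.

A table describes a game from the viewpoint of one agent. Its rows are his own strategies and its columns are those of the opponent.

\begin{defn}[Tables and games]
A table consists of a finite non-empty set $X$ of rows, a finite non-empty set $Y$ of columns, and a strict total order $<$ on $X\times Y$, greater cells being preferred. One writes $x<_c x'$ for $(x,c)<(x',c)$. A game is a pair $(P,Q)$ where the table $P$ of agent $1$ has rows $X$ and columns $Y$, and the table $Q$ of agent $2$ has rows $Y$ and columns $X$.
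\end{defn}

For non-empty $A\subseteq X$ and $B\subseteq Y$, the \emph{subtable} $P[A,B]$ is the restriction of $P$ to $A\times B$, and the \emph{subgame} on $A\times B$ is $(P[A,B],Q[B,A])$. A table counts as one of its own subtables. An isomorphism of tables is a renaming of the rows and of the columns that preserves the order. A row is \emph{dominated} if some other row is above it in every column.

A rule is meant to be applied after deleting the columns that the opponent does not use. It may compare cells from different columns.

\begin{defn}[Rules]
A rule $R$ assigns to every table $P$, with rows $X$ and columns $Y$, a possibly empty family $R(P)$ of non-empty subsets of $X$, called the accepted sets, subject to the following.
\begin{description}
\item[(R1)] Isomorphisms map accepted sets to accepted sets.
\item[(R2)] If $P$ has one column, with best row $x$, then $R(P)=\{\{x\}\}$.
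\item[(R3)] If $A\in R(P)$ and $A\subseteq Z\subseteq X$, then $A\in R(P[Z,Y])$.
\end{description}
When $P$ is understood, $R(Z,B)$ stands for $R(P[Z,B])$.
\end{defn}

In an equilibrium, each agent accepts his set given the set of the other.

\begin{defn}[Equilibria]
Let $R_1$ and $R_2$ be rules. A profile of the game $(P,Q)$ is a pair $(A,B)$ of non-empty sets $A\subseteq X$ and $B\subseteq Y$. It is square if $|A|=|B|$. It is an $(R_1,R_2)$-equilibrium if
\[A\in R_1(P[X,B])\quad\wedge\quad B\in R_2(Q[Y,A]).\]
The pair $(R_1,R_2)$ is odd if every game has an odd number of equilibria.
\end{defn}

By (R3), an equilibrium of a game is an equilibrium of every subgame that contains it.

A \emph{cardinalisation} of a game gives each agent a real-valued payoff function that is strictly increasing for his order. It is \emph{non degenerate} if no mixed strategy has more pure best responses than there are elements in its support. Its \emph{Nash supports} are the pairs of supports of its mixed Nash equilibria. By the theorem of Lemke and Howson~\cite{LH64,vS21}, a non degenerate bimatrix game has a finite and odd number of Nash equilibria. Two equilibria with the same supports would be joined by a segment of equilibria, so the number of Nash supports is odd too.

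\section{Optimism and Pessimism}\label{sect:extreme}

This section defines the two extreme rules, compares them on an example, and shows that their equilibria are Nash supports.

\subsection{The Two Extreme Rules}

Below, $\min_c A$ is the worst element of $A$ in column $c$.

\begin{defn}[Extreme rules]
For a table $P$ with rows $X$ and columns $Y$, and for $A\subseteq X$,
\begin{eqnarray*}
A\in\Opt(P)&\quad\eqdef\quad&|A|=|Y|\ \wedge\ \forall a\in A,\,\exists c\in Y,\,\forall x\in X,\ x\leq_c a\\
A\in\Pes(P)&\quad\eqdef\quad&|A|=|Y|\ \wedge\ \forall x\in X,\,\exists c\in Y,\ x\leq_c\textstyle\min_c A
\end{eqnarray*}
\end{defn}

Let $E$ be one of $\Opt$ and $\Pes$. The \emph{extreme} element of a set of rows in a column is its best element if $E=\Opt$ and its worst element if $E=\Pes$. In a table with $k$ columns, a $k$-set is \emph{proper} if its extreme elements in the $k$ columns are distinct.

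\begin{lem}\label{lem:basic}
Each $E\in\{\Opt,\Pes\}$ is a rule, and it accepts no set that contains a dominated row. Moreover $A\in E(A,Y)$ iff $A$ is proper, and
\[A\in E(X,Y)\quad\Leftrightarrow\quad\forall x\in X,\ A\in E(A\cup x,Y).\]
\end{lem}

\begin{proof}
For $|A|=|Y|$, the statement $A\in E(A,Y)$ says that every element of $A$ is extreme in some column, which means that $A$ is proper. A proper set is accepted by $\Opt$ iff no row is above its best element in some column, and by $\Pes$ iff no row is above its worst element in every column. Both conditions are checked one row at a time, and both are violated by a row that dominates an element of $A$. Conditions (R1)--(R3) follow.\qed
\end{proof}

In a game without ties, the main best response function of~\cite[Section~6.1]{LeRoux07} returns the strategies that are best against some strategy used by the opponent. An equilibrium $(A,B)$ for this function satisfies $|A|\leq|B|\leq|A|$. So these equilibria are exactly the $(\Opt,\Opt)$-equilibria.

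\subsection{Example}\label{subsect:ex}

In the game below, the figures are the ranks given by agent $1$ and agent $2$ respectively. There is no pure Nash equilibrium.
\[\begin{array}{c|c@{\quad}c|c@{\quad}c|}
\multicolumn{1}{c}{}&\multicolumn{2}{c}{c_1}&\multicolumn{2}{c}{c_2}\\
\cline{2-5}
x_1&1&2&6&1\\
\cline{2-5}
x_2&3&4&4&3\\
\cline{2-5}
x_3&5&5&2&6\\
\cline{2-5}
\end{array}\]
Under either extreme rule, agent $2$ accepts $\{c_1,c_2\}$ exactly against $\{x_1,x_3\}$ and against $\{x_2,x_3\}$. If agent $1$ is an optimist, he uses $\{x_1,x_3\}$ in the only equilibrium. If he is a pessimist, he uses $\{x_2,x_3\}$. Exchanging the roles of the agents shows that the four pairs of extreme rules define four different notions of equilibrium.

The table of agent $1$ above has a shape that will be central.

\begin{defn}[Attitude]
A table is reversed if it has three rows and two columns, and the columns order the rows in opposite ways. The attitude of a rule on a reversed table is optimistic if it accepts the set of the two outer rows, and pessimistic otherwise.
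\end{defn}

On a reversed table, $\Opt$ accepts only the outer pair of rows, and $\Pes$ accepts exactly the other two pairs.

\subsection{From Discrete to Continuous Non Determinism}

Optimism and pessimism correspond to very convex and very concave payoffs. The next lemma is a version of the realisation results of~\cite{EGG10,AGM}. A proof is included for completeness.

\begin{lem}\label{lem:real}
Let $E_1,E_2\in\{\Opt,\Pes\}$. Every game has a non degenerate cardinalisation whose Nash supports are exactly its $(E_1,E_2)$-equilibria. In particular, $(E_1,E_2)$ is odd.
\end{lem}

\begin{proof}
Let $t=3\max(|X|,|Y|)$. Consider agent $1$, write $E$ for his rule, and let $\rho(x,c)$ be the rank of the cell $(x,c)$ from the bottom of his order. His payoff is $u=t^{\rho}$ if $E=\Opt$, and $u=-t^{-\rho}$ if $E=\Pes$. Agent $2$ is treated likewise.

Let $q$ be a mixed strategy of agent $2$ with support $B$. Let $A$ be the set of pure best responses to $q$, and let $v>0$ be the absolute value of their payoff. If $E=\Opt$, then $q_cu(x,c)\leq v$ for the best row $x$ of each column $c$. A row that is best in no column of $B$ therefore earns at most $|B|v/t<v$, and is not in $A$. If $E=\Pes$, then $q_c|u(\min_cA,c)|\leq v$ for each $c$. A row above $\min_cA$ in every $c\in B$ would earn at least $-|B|v/t>-v$, so there is no such row. In both cases every element of $A$ is extreme in $A$ for some column of $B$. Hence $|A|\leq|B|$, and $A\in E(X,B)$ in case of equality. The same holds for agent $2$. So the game is non degenerate, and every Nash support is an $(E_1,E_2)$-equilibrium.

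Conversely let $A\in E(X,B)$, and let $a_c$ be its extreme element in column $c\in B$. The matrix $W_{cd}=|u(a_c,d)|/|u(a_d,d)|$, indexed by $B\times B$, has diagonal $1$ and other entries at most $1/t$. So $\|W-I\|_\infty<1/3$, and the solution $p$ of $Wp=(1,\dots,1)$ has all its entries between $1/2$ and $3/2$. Give column $d\in B$ the weight $p_d/|u(a_d,d)|$. If $E=\Opt$, the rows in $A$ earn $1$ and the others at most $3|B|/(2t)<1$. If $E=\Pes$, the rows in $A$ earn $-1$, and any other row is below $a_d$ in some column $d$, so it earns at most $-t/2<-1$. After normalisation, this gives a mixed strategy with support $B$ whose set of best responses is $A$. Doing so for both agents shows that every $(E_1,E_2)$-equilibrium is a Nash support.\qed
\end{proof}

If the two agents rank the outcomes in opposite ways, the cardinalisation above for $(\Opt,\Pes)$ is zero-sum up to a positive factor. Its set of Nash equilibria is convex and finite, so such a game has exactly one $(\Opt,\Pes)$-equilibrium.

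\section{From Oddness to Constraints on One Rule}\label{sect:parity}

This section attaches a quantity called the defect to a rule and a table. It shows that oddness forces the defect to vanish unless non-square equilibria interfere, and it describes the form that such interference must take.

Two rules \emph{agree} on a table with $k$ columns if they accept the same $k$-sets. A table is \emph{separated} if its columns can be listed so that all the cells of each column are below all the cells of the next. Any family of column orders $(<_c)_{c\in Y}$ arises from a separated table.

\subsection{Chains and Defects}

A \emph{chain} on a finite set $X$ is a family of subsets of $X$, the empty set being allowed, written as a formal sum with coefficients modulo $2$. The \emph{boundary} is the linear map defined by $\partial A=\sum_{x\in A}(A\setminus x)$. It satisfies $\partial\partial=0$.

\begin{defn}[Defect]
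Given a rule $R$ and a table $P$, let $f$ be the linear map from chains on $Y$ to chains on $X$ that sends the empty set to the empty set, and sends $B\neq\emptyset$ to the sum of the $|B|$-sets in $R(X,B)$. The defect of $P$ is the chain
\[\delta_P\quad\eqdef\quad\partial f(Y)+f(\partial Y).\]
\end{defn}

A table with one column has defect $0$ by (R2). If $P$ has $k\geq2$ columns, $\delta_P$ is a sum of $(k-1)$-sets, and the coefficient of such a set $F$ is
\begin{equation}\label{eq:defect}
\delta_P(F)\equiv|\{x\notin F: F\cup x\in R(X,Y)\}|+|\{c\in Y: F\in R(X,Y\setminus c)\}|\pmod 2.
\end{equation}
The vanishing of the defects of all the $P[X,B]$ is Ivanov's chain-simplex condition~\cite{Ivanov22}. The next lemma is the classical trace argument of Hopf.

\begin{lem}\label{lem:trace}
Let $(P,Q)$ be a game. If all the $P[X,B]$ have defect $0$ for $R_1$ and all the $Q[Y,A]$ have defect $0$ for $R_2$, then the number of square equilibria is odd.
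\end{lem}

\begin{proof}
The maps $f$ and $g$ attached to $P$ and $Q$ commute with $\partial$, hence so does $\varphi=gf$. Fix $c\in Y$, and let $h(B)=B\cup c$ if $c\notin B$ and $h(B)=0$ otherwise. Then $\partial h+h\partial$ is the identity, so
\[\tr(\varphi)=\tr(\varphi\partial h)+\tr(\varphi h\partial)=\tr(\varphi\partial h)+\tr(\partial\varphi h)=0.\]
This trace counts the square equilibria, plus one for the empty set.\qed
\end{proof}

The sets accepted by an extreme rule cannot cancel each other's boundaries.

\begin{lem}\label{lem:free}
Let $E\in\{\Opt,\Pes\}$ and $D\subseteq E(P)$. If $\partial D=0$ then $D=0$.
\end{lem}

\begin{proof}
This is clear for $\Opt$, which accepts at most one set. For $\Pes$, assume $D\neq0$ and fix a column $c$. Choose $A\in D$ such that $a=\min_cA$ is as high as possible in column $c$. Suppose that $A'=(A\setminus a)\cup b$ is another member of $D$. By the choice of $A$, we have $b<_ca$. In each other column, $a$ is above an element of $A\setminus a$, because $A$ is proper. So $a$ is above the worst element of $A'$ in every column, a contradiction. Hence $A\setminus a$ has coefficient $1$ in $\partial D$.\qed
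\end{proof}

\subsection{Testing a Rule against Imitators}

Some tables make optimists and pessimists behave alike. Let $\lambda:X\to Y$ be any function, and identify $Y$ with the integers modulo $k=|Y|$. An \emph{imitator} for $\lambda$ is a separated table of agent $2$ whose column $x$ is ordered by
\[\lambda(x)+1\ <_x\ \lambda(x)+2\ <_x\ \dots\ <_x\ \lambda(x)+k=\lambda(x).\]

\begin{lem}\label{lem:imit}
Let $Q$ be an imitator for $\lambda$ and let $E\in\{\Opt,\Pes\}$. Then $B\in E(Q[Y,A])$ iff $\lambda$ maps $A$ bijectively onto $B$.
\end{lem}

\begin{proof}
This is clear if $E=\Opt$ or $k=1$. Otherwise let $B\in\Pes(Q[Y,A])$ and $b\in B$. For some $x\in A$ we have $b+1\leq_x\min_xB\leq_xb$, which forces $b=\lambda(x)$. So $B\subseteq\lambda(A)$, and $|B|=|A|$ gives the bijection. Conversely assume the bijection and let $y\in Y$. Take the least $j\geq1$ with $y-j\in B$, and $x\in A$ with $\lambda(x)=y-j$. The rows below $y$ in column $x$ are $y-j+1,\dots,y-1$. None of them is in $B$, so $y\leq_x\min_xB$.\qed
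\end{proof}

Equilibria are not assumed to be square, and the next definition keeps track of the others.

\begin{defn}[Skew tables]
Fix $(R_1,R_2)$. A table $P$ of agent $1$ is skew if $|X|\neq|Y|$ and $(X,Y)$ is an equilibrium of $(P,Q)$ for some separated $Q$. It is minimal skew if in addition none of its other subtables is skew.
\end{defn}

If $Q$ is separated and $(A,B)$ is a non-square equilibrium of $(P,Q)$, then $P[A,B]$ is skew by (R3).

\begin{lem}\label{lem:test}
Let $(R_1,R_2)$ be odd and let $P$ be a table with $m$ rows and $k$ columns. Assume that for some extreme rule $E_2$, the rule $R_2$ agrees with $E_2$ on all separated tables with at most $k$ rows. Then the defect of $P$ for $R_1$ has the following properties.
\begin{enumerate}
\item If $P$ has no skew subtable, then $\delta_P=0$.
\item If a permutation $\pi$ of the rows maps the row set of each skew subtable of $P$ onto itself, then $\delta_P(\pi(F))=\delta_P(F)$ for all $F$.
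\item If $P$ is minimal skew, then $k\geq2$, $m\geq k+2$, and $\delta_P(F)=1$ for every $(k-1)$-set $F$ of rows.
\end{enumerate}
Moreover, every table has defect $0$ for $\Opt$ and for $\Pes$.
\end{lem}

\begin{proof}
For the first two claims one may assume $k\geq2$. For $\lambda:X\to Y$, let $N(\lambda)$ be the number of profiles $(A,B)$ such that $A\in R_1(X,B)$ and $\lambda$ maps $A$ bijectively onto $B$. By Lemma~\ref{lem:imit}, this is the number of square equilibria of $P$ against any imitator for $\lambda$.

Let $F=\{x_1,\dots,x_{k-1}\}$ and $Y=\{c_1,\dots,c_k\}$. For $I\subseteq\{1,\dots,k-1\}$, let $\lambda_I$ send $x_i$ to $c_i$ for $i\in I$, and all the other rows to $c_k$. We claim that
\begin{equation}\label{eq:sum}
\delta_P(F)\equiv\sum_I N(\lambda_I)\pmod 2.
\end{equation}
Indeed, consider a square profile $(A,B)$ with $A\in R_1(X,B)$. If some $x_i$ is not in $A$, adding $i$ to $I$ or removing it does not change $\lambda_I$ on $A$, so the profile is counted an even number of times. Otherwise the profile has the form $(F\cup x,Y)$ or $(F,Y\setminus c)$, and it is counted for exactly one $I$. So~(\ref{eq:sum}) follows from~(\ref{eq:defect}).

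1. Against an imitator, all the equilibria are square. So each of the $2^{k-1}$ terms in~(\ref{eq:sum}) is odd, and $\delta_P(F)=0$. For an extreme rule $E$, the pair $(E,E)$ is odd by Lemma~\ref{lem:real} and has no skew table. This proves the last sentence of the lemma as well.

2. Let $Q$ be an imitator for $\lambda$, and rename its columns so that column $\pi(x)$ becomes column $x$. The result $Q'$ is an imitator for $\lambda\circ\pi$. If $(A,B)$ is a non-square equilibrium of $(P,Q)$ or of $(P,Q')$, then $\pi(A)=A$. So $Q[Y,A]$ and $Q'[Y,A]$ differ by a renaming of columns, and $(A,B)$ is an equilibrium of both games by (R1). Oddness now gives $N(\lambda)\equiv N(\lambda\circ\pi)$ for all $\lambda$, and~(\ref{eq:sum}) gives the claim.

3. Let $Q$ be a separated table witnessing that $P$ is skew. By minimality, $(X,Y)$ is the only non-square equilibrium of $(P,Q)$, so the number of square equilibria is even. All the $Q[Y,A]$ have the same defect for $R_2$ as for $E_2$, namely $0$. All the $P[X,B]$ with $B\neq Y$ have defect $0$ by claim~1. So $\delta_P\neq0$ by Lemma~\ref{lem:trace}, whence $k\geq2$ and $m\geq k-1$. By claim~2, $\delta_P$ is the sum of all the $(k-1)$-sets. Furthermore $\partial\delta_P=\partial f(\partial Y)=f(\partial\partial Y)=0$. Each $(k-2)$-set is included in exactly $m-k+2$ of the $(k-1)$-sets, so $m-k$ is even. Since $m\neq k$, we get $m\geq k+2$.\qed
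\end{proof}

\section{Classification of the Odd Pairs of Rules}\label{sect:class}

This section proves the main theorem. Subsection~\ref{subsect:rigid} shows that a constant attitude on reversed tables determines the square equilibria of all games. Subsection~\ref{subsect:const} shows that the attitude is indeed constant. Subsection~\ref{subsect:main} combines the two.

\subsection{Reversed Tables Determine the Equilibria}\label{subsect:rigid}

Once the square equilibria are known, oddness leaves no room for others.

\begin{lem}\label{lem:square}
Let $(R_1,R_2)$ be odd, let $E_1,E_2$ be extreme rules, and let $(A,B)$ be an $(R_1,R_2)$-equilibrium of a game. Assume that in every subgame included in $A\times B$, the square $(R_1,R_2)$-equilibria are the $(E_1,E_2)$-equilibria. Then $|A|=|B|$.
\end{lem}

\begin{proof}
Otherwise choose a minimal non-square profile $(A',B')$ included in $(A,B)$ that is an equilibrium of the subgame on $A'\times B'$. It is the only non-square equilibrium of this subgame. The square ones are odd in number by Lemma~\ref{lem:real}, so the total is even, a contradiction.\qed
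\end{proof}

The following lemma will be used twice, first for separated tables and then for all tables.

\begin{lem}\label{lem:rigid}
Let $(R_1,R_2)$ be odd, and let $\mathcal T$ be either the class of separated tables or the class of all tables. Assume that each $R_i$ has the same attitude on all the reversed tables in $\mathcal T$, and let $E_i$ be the extreme rule with this attitude. Then $R_i$ agrees with $E_i$ on every table in $\mathcal T$.
\end{lem}

\begin{proof}
The class $\mathcal T$ is closed under taking subtables, and a new row can be inserted at any prescribed positions in the column orders without leaving $\mathcal T$. All the tables below are in $\mathcal T$. Proceed by induction on the number $k$ of columns, for both rules at once. The case $k=1$ is (R2), so let $k\geq2$. Tables with fewer than $k$ rows need no attention.

\smallskip\noindent\emph{Step 1: tables with $k$ rows.} Consider a $k\times k$ game. By the induction hypothesis and Lemma~\ref{lem:square}, it has no non-square equilibrium, and its equilibria of size less than $k$ are the same for $(R_1,R_2)$ and for $(E_1,E_2)$. Both pairs are odd, so the full profile is an equilibrium for one pair iff it is for the other. Thus, for all $k\times k$ tables $P$ and $Q$,
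\[X\in R_1(P)\ \wedge\ Y\in R_2(Q)\quad\Leftrightarrow\quad X\in E_1(P)\ \wedge\ Y\in E_2(Q).\]
Some $P_0,Q_0$ satisfy the right-hand side. Fixing $Q=Q_0$, and then $P=P_0$, shows that $R_i$ agrees with $E_i$ on $k\times k$ tables.

So $R_2$ agrees with $E_2$ on separated tables with at most $k$ rows, and Lemma~\ref{lem:test} applies to tables with at most $k$ columns. By symmetry it suffices to treat $R=R_1$ and $E=E_1$. For a table $P$ with $k$ columns, let $D_P$ be the sum of the $k$-sets accepted by exactly one of $R$ and $E$. We record three facts.
\begin{itemize}
\item Every $k$-set accepted by $R$ or by $E$ is proper. This follows from (R3) and the case of $k$ rows.
\item $\delta_P=\partial D_P$. Indeed $E$ has defect $0$, and $R$ agrees with $E$ on fewer columns.
\item A skew table with at most $k$ columns has exactly $k$ columns and at least $k+2$ rows. Indeed it has a minimal skew subtable, to which Lemma~\ref{lem:test}.3 applies, and tables with fewer than $k$ columns have defect $0$.
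\end{itemize}

\smallskip\noindent\emph{Step 2: the shape of a disagreement with $k+1$ rows.} Let $P$ have $k+1$ rows and assume $D_P\neq0$. There is no skew subtable, so $\partial D_P=0$. Any two $k$-sets of rows share a $(k-1)$-set that lies in no third one. Hence $D_P$ consists of all the $k$-sets, and they are all proper.

Some row $r$ is extreme in $X$ for no column. Since $X\setminus r$ is proper, the extreme rows $a_1,\dots,a_k$ of the columns $1,\dots,k$ are distinct. Since $X\setminus a_c$ is proper, $r$ is its extreme element in column $c$. So, reading each column from its extreme end, \emph{one and the same row comes second in every column}. Call a table with $k+1$ rows \emph{special} if it has this last property. We have shown that $R$ agrees with $E$ on the tables with $k+1$ rows that are not special.

If $k=2$, then $P$ is reversed and its outer pair is in $D_P$, contrary to the choice of $E$.

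\smallskip\noindent\emph{Step 3: no such disagreement when $k\geq3$.} Keep $P$ as in Step~2, and obtain $P^+$ by adding a row $z$. In columns $c=1,2$, place $z$ between $a_c$ and $r$. In the other columns, place $z$ at the end opposite to $a_c$. Read from their extreme ends, the columns are as follows.
\[\begin{array}{l@{\qquad}l}
\mbox{column }1 & a_1,\ z,\ r,\ \dots\\
\mbox{column }2 & a_2,\ z,\ r,\ \dots\\
\mbox{column }c\geq3 & a_c,\ r,\ \dots,\ z
\end{array}\]
Deleting $r$ leaves a table that is not special, by columns $1$ and $3$. Deleting $a_1$ leaves a table that is not special, by columns $1$ and $2$. So $R$ agrees with $E$ on these two tables.

Let $F=\{a_2,\dots,a_k\}$, and let $x,y$ be distinct elements of $\{a_1,z,r\}$. From the definitions, $E$ accepts $F\cup x$ among the rows $F\cup\{x,y\}$ iff $y<_1x$. So in $P^+$ the rule $E$ accepts $F\cup x$ exactly when $x$ is the best of the three in column $1$. The rule $R$ makes the same comparisons as $E$ for $\{a_1,z\}$ and for $\{z,r\}$. It makes the opposite comparison for $\{a_1,r\}$, because $D_P$ contains all the $k$-sets. Since $z$ lies between $a_1$ and $r$, the comparisons made by $R$ form a cycle: each of the three sets $F\cup x$ is rejected in some subtable. By (R3), $R$ rejects all three in $P^+$. Therefore $\delta_{P^+}(F)=1$.

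Now let $F'=\{r,a_3,\dots,a_k\}$. The set $F'\cup z$ is not proper, because $z$ is its extreme element in two columns. The set $F'\cup a_2=F\cup r$ is rejected by $R$ in $P^+$, and it is accepted by $E$ iff $E=\Pes$. The same holds for $F'\cup a_1$, by the same argument with columns $1$ and $2$ exchanged. Therefore $\delta_{P^+}(F')=0$.

However, $P^+$ has $k+2$ rows, so it has no skew subtable except perhaps itself. By Lemma~\ref{lem:test}.2, $\delta_{P^+}(F)=\delta_{P^+}(F')$, a contradiction.

\smallskip\noindent\emph{Step 4: any number of rows.} We now know that $R$ agrees with $E$ up to $k+1$ rows. By (R3) and Lemma~\ref{lem:basic}, every $k$-set accepted by $R$ is accepted by $E$. So $D_P\subseteq E(P)$ for every $P$ with $k$ columns. By Lemmas~\ref{lem:test}.1 and~\ref{lem:free}, it remains to show that no table with $k$ columns is skew.

Suppose that $P$ is one with the least possible number $m$ of rows. It is minimal skew, so $m\geq k+2$ and $\partial D_P$ contains every $(k-1)$-set. In particular,
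\begin{equation}\label{eq:cover}
\mbox{every $(k-1)$-set of rows is included in a member of $E(P)$.}
\end{equation}
This is impossible for $E=\Opt$, which accepts at most one set. So $E=\Pes$.

Assume $k\geq3$. At least two rows $y,y'$ are worst in no column, and they can be named so that $y'$ is below $y$ in at least two columns. Take $y'$ together with the worst rows of the remaining columns. This set has at most $k-1$ elements, and $y$ is above its worst element in every column. So none of its supersets is in $\Pes(P)$, contrary to~(\ref{eq:cover}).

Assume $k=2$. By~(\ref{eq:cover}) no row is dominated. So the rows can be listed as $x_1<_1\dots<_1x_m$, with the opposite order in column $2$, and $\Pes(P)$ consists of the pairs of consecutive rows. Since $\delta_P(\{x_m\})=1$, the pair $\{x_{m-1},x_m\}$ is rejected by $R$. Obtain $P^+$ by adding a row $z$, between $x_2$ and $x_3$ in column $1$ and at the top of column $2$. It dominates $x_1$ and $x_2$, so $\delta_{P^+}(\{x_1\})=0$. Since $m\geq4$, the pair $\{x_{m-1},x_m\}$ is the only member of $\Pes(P^+)$ that contains $x_m$, and $R$ still rejects it by (R3). So $\delta_{P^+}(\{x_m\})=1$.

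A skew subtable of $P^+$ has at least $m$ rows. If it has exactly $m$ rows, then it satisfies~(\ref{eq:cover}) and has no dominated row, so it is $P$. The transposition of $x_1$ and $x_m$ therefore preserves the row set of every skew subtable of $P^+$. This contradicts Lemma~\ref{lem:test}.2.\qed
\end{proof}

\subsection{The Attitude Is Constant}\label{subsect:const}

Reversed tables are not all isomorphic, since the cells of the two columns can be interleaved in several ways. A rule could conceivably be optimistic for some interleavings and pessimistic for others. A table with five rows and four columns excludes this.

\begin{lem}\label{lem:const}
If $(R_1,R_2)$ is odd, each $R_i$ has the same attitude on all reversed tables.
\end{lem}

\begin{proof}
The separated reversed tables are all isomorphic. By Lemma~\ref{lem:rigid}, each $R_i$ agrees with an extreme rule on all separated tables, so Lemma~\ref{lem:test} applies to every table. By symmetry it suffices to treat $R=R_1$.

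First consider a table with two columns and at most three rows. It has no skew subtable, so its defect is $0$. Hence the pairs on which $R$ differs from a given extreme rule form a chain with boundary $0$. With two rows this chain is $0$. With three rows it is $0$ or it contains all three pairs, in which case they are all proper and the table is reversed. So $R$ agrees with both extreme rules if the table is not reversed, and with the one named by its attitude otherwise.

Suppose now that the attitude of $R$ on a reversed table $U$ differs from its attitude on the separated reversed tables.

\smallskip\noindent\emph{Step 1: the table.} Start with rows $F=\{u,v,w\}$ and columns $Y=\{1,2,3,4\}$. Put a copy of $U$ on columns $1,3$ and another on columns $2,4$, with $u<v<w$ in columns $1$ and $2$. Rank every cell of the first copy below every cell of the second. Then add two rows $r,s$, and let $X=F\cup\{r,s\}$. In columns $1,3$, the cells of $r$ and $s$ come immediately below those of $v$ and $w$ respectively, in the order on all cells. In columns $2,4$, they come immediately above those of $u$ and $v$ respectively. This gives the following column orders.
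\[\begin{array}{l@{\qquad}l}
\mbox{columns }1,2 & u<r<v<s<w\\
\mbox{column }3 & s<w<r<v<u\\
\mbox{column }4 & w<v<s<u<r
\end{array}\]
Sets of columns are abbreviated as $13$, $124$, and so on.

\smallskip\noindent\emph{Step 2: two columns.} We claim that for each pair $C$ of columns, there is an extreme rule $E_C$ with which $R$ agrees on all the subtables with columns $C$. The pairs other than $13$ and $24$ give separated tables, so let $C$ be $13$ or $24$. A reversed subtable on $C$ cannot contain both a new row and the row next to which it was inserted, so it is isomorphic to $U$. Let $E_C$ have the attitude of $R$ on $U$. Then $R$ agrees with $E_C$ up to three rows. By (R3) and Lemma~\ref{lem:basic}, for any number of rows, the pairs accepted by $R$ are accepted by $E_C$.

Among any four rows, one is dominated on $C$ by another. Such a row is best in no column and lies in no accepted pair, so its coefficient in the defect is $0$. By Lemma~\ref{lem:test}.3, no subtable on $C$ is minimal skew. The defects thus vanish by Lemma~\ref{lem:test}.1, and Lemma~\ref{lem:free} proves the claim.

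Columns $1$ and $2$ order the rows identically. After exchanging their names if needed,
\[E_{13}=E_{24}=\Opt\qquad\mbox{and}\qquad E_{14}=E_{23}=\Pes.\]
Call these four pairs of columns \emph{crossing}. A pair of rows in $F$ is proper exactly on the crossing pairs. Each triple of columns includes two crossing pairs, one optimistic and one pessimistic.

\smallskip\noindent\emph{Step 3: three columns.} For a triple $B$ of columns, a pair $H$ of rows and a set of rows $Z\supseteq H$, let $n_B(H,Z)$ be the number of pairs $C\subset B$ with $H\in R(Z,C)$. The subtable on $Z\times B$ has defect $0$ iff, for all $H$,
\begin{equation}\label{eq:three}
|\{x\in Z\setminus H: H\cup x\in R(Z,B)\}|\equiv n_B(H,Z)\pmod 2.
\end{equation}
By Step~2 and Lemma~\ref{lem:test}, this holds whenever $|Z|\leq4$.

Say that a row $y\notin H$ \emph{kills} $H$ on $B$ if $n_B(H,H\cup y)=0$, and \emph{spares} $H$ on $B$ if $n_B(H,H\cup y)=2$. In both cases $H\cup y\notin R(H\cup y,B)$ by~(\ref{eq:three}). If $y$ kills $H$, then (R3) and~(\ref{eq:three}) for $Z=H\cup\{x,y\}$ show that $H\cup x\notin R(Z,B)$, for any further row $x$. Hence, in the presence of $y$, no triple of rows including $H$ is accepted on $B$, and~(\ref{eq:three}) holds at $H$ also for $Z=X$.

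The following facts are read from the column orders and the four rules $E_C$.
\[\begin{array}{c@{\quad}|@{\quad}l@{\qquad}l}
B & \mbox{row }r & \mbox{row }s\\
\hline
123 & \mbox{spares }\{v,w\} & \mbox{spares }\{v,w\}\\
124 & \mbox{kills }\{u,v\} & \mbox{kills }\{u,v\}\\
134 & \mbox{spares }\{v,w\} & \mbox{kills }\{u,v\}\\
234 & \mbox{kills }\{u,w\} & \mbox{spares }\{u,w\}
\end{array}\]
In addition, $w$ kills $\{u,s\}$ on $123$. So on every triple $B$ some pair is killed, and the subtable on $X\times B$ is not minimal skew, by Lemma~\ref{lem:test}.3. A minimal skew table with four columns would need six rows. So there is no skew subtable at all, and every subtable has defect $0$.

Let $H\subset F\subseteq Z$, and assume that every row of $Z\setminus F$ spares $H$ on $B$. Then $n_B(H,Z)=n_B(H,F)$ by Lemma~\ref{lem:basic}. This number is $1$, because $\Opt$ and $\Pes$ accept complementary pairs on a reversed table. The only triple including $H$ that can be accepted is $F$, so $F\in R(Z,B)$ by~(\ref{eq:three}). On the other hand, $F\notin R(Z,B)$ if some row of $Z$ kills a pair in $F$. The facts above therefore yield
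\begin{eqnarray*}
F\in R(F\cup r,B)&\quad\Leftrightarrow\quad&B\in\{123,134\}\\
F\in R(F\cup s,B)&\quad\Leftrightarrow\quad&B\in\{123,234\}\\
F\in R(X,B)&\quad\Leftrightarrow\quad&B=123
\end{eqnarray*}

\smallskip\noindent\emph{Step 4: four columns.} The subtable on $(F\cup r)\times Y$ has defect $0$, and $F$ is accepted there on exactly two triples of columns. By~(\ref{eq:defect}), $F\cup r\notin R(F\cup r,Y)$. Likewise $F\cup s\notin R(F\cup s,Y)$. By (R3), neither set is in $R(X,Y)$. In the whole table, $F$ is accepted on exactly one triple of columns. So $F$ has coefficient $1$ in the defect of the whole table, a contradiction.\qed
\end{proof}

\subsection{The Main Result}\label{subsect:main}

Recall that games have two agents, finitely many strategies and strict preferences, and that rules satisfy (R1)--(R3).

\begin{thm}\label{thm:main}
For any rules $R_1$ and $R_2$, the following are equivalent.
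\begin{enumerate}
\item Every game has an odd number of $(R_1,R_2)$-equilibria.
\item Every game has a non degenerate cardinalisation whose Nash supports are exactly its $(R_1,R_2)$-equilibria.
\item There are $E_1,E_2\in\{\Opt,\Pes\}$ such that, in every game, the $(R_1,R_2)$-equilibria are exactly the $(E_1,E_2)$-equilibria.
\end{enumerate}
The pair $(E_1,E_2)$ is then unique.
\end{thm}

\begin{proof}
Statement 3 implies statement 2 by Lemma~\ref{lem:real}, and statement 2 implies statement 1 by the theorem of Lemke and Howson. Assume statement 1. By Lemma~\ref{lem:const}, Lemma~\ref{lem:rigid} applies to the class of all tables. So there are extreme rules $E_1,E_2$ such that the square equilibria of every game are its $(E_1,E_2)$-equilibria. By Lemma~\ref{lem:square}, all equilibria are square. Uniqueness was shown in Subsection~\ref{subsect:ex}.\qed
\end{proof}

The conclusion concerns equilibria rather than rules, because a rule may accept sets that never take part in an equilibrium. Also, (R3) cannot be omitted. An agent could be an optimist when he has an odd number of strategies and a pessimist otherwise. Against an extreme rule, this satisfies (R1), (R2) and statements 1 and 2. It violates statement 3, as one sees by adding a row that is worst everywhere to the game of Subsection~\ref{subsect:ex}.

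\section{Three or More Agents}\label{sect:three}

This section shows that the first two statements of Theorem~\ref{thm:main} cannot be achieved with more agents. Informally, two agents who watch a third one must agree on his probabilities in a Nash equilibrium, and sets do not carry this information.

Fix $n\geq3$. An $n$-agent game gives each agent $a$ a finite non-empty set $S_a$ and a strict total order on $S_1\times\dots\times S_n$. A profile $\sigma$ gives each agent a non-empty $\sigma_a\subseteq S_a$, and $\sigma_{-a}$ is the product of the sets of the other agents. Cardinalisations and Nash supports are defined as before.

\begin{defn}[Happiness criteria]
A criterion for agent $a$ declares him happy or unhappy, as an arbitrary function of the strategy sets, his own order and the profile $\sigma$. An equilibrium is a profile where all the agents are happy. A criterion is regular if the following hold.
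\begin{itemize}
\item It depends only on $\sigma$ and the order of $a$ restricted to $S_a\times\sigma_{-a}$, and it is invariant under renaming the strategies of any agent.
\item When $\sigma_{-a}$ is a singleton, $a$ is happy iff $\sigma_a$ is the singleton of his best response.
\end{itemize}
\end{defn}

For two agents, regular criteria are rules without condition (R3). The first part of the next theorem does not even require regularity. Its proof uses the three-agent matching pennies game of Jordan~\cite{Jordan93}.

\begin{thm}\label{thm:three}
Let $n\geq3$ and fix a criterion for each agent.
\begin{enumerate}
\item If every game has an equilibrium, then some game has an equilibrium that is not a Nash support of any of its cardinalisations.
\item If the criteria are regular, then some game has an even number of equilibria.
\end{enumerate}
\end{thm}

\begin{proof}
Agents $1,2,3$ have the strategies $0$ and $1$. The other agents have one strategy each, and keep the same orders throughout. Say that $a$ \emph{copies} $b$ if his best response is always $s_b$, and \emph{opposes} $b$ if it is always $1-s_b$.

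1. Suppose that equilibria always exist and that each is a Nash support of some cardinalisation. Define a game $g$ as follows. Agent $1$ opposes agent $3$. Agents $2$ and $3$ rank the outcomes first by the pairs below, and arbitrarily when these pairs are equal.
\[\begin{array}{l@{\qquad}l}
\mbox{agent $2$, by }(s_1,s_2) & (0,1)<(1,0)<(1,1)<(0,0)\\
\mbox{agent $3$, by }(s_1,s_3) & (1,0)<(0,1)<(0,0)<(1,1)
\end{array}\]
Both copy agent $1$. Fix a cardinalisation and let $p$ be the probability of $s_1=0$. Agent $2$ gains strictly more from copying $0$ than from copying $1$, whatever agent $3$ does. So he can be indifferent only if $p<1/2$. Likewise, agent $3$ can be indifferent only if $p>1/2$. Hence the full profile is not a Nash support of any cardinalisation of $g$.

Obtain $g'$ from $g$ by making agent $3$ copy agent $2$. Obtain $g''$ from $g$ by making agent $2$ copy agent $3$ and agent $1$ oppose agent $2$. In each of these games, the three agents watch one another along a cycle with one opposition. If one of them played a pure strategy in a Nash equilibrium, all would, which is impossible. So the full profile is the only possible Nash support, and by assumption it is an equilibrium of $g'$ and of $g''$. Agent $3$ has the same order in $g$ as in $g''$, and every other agent has the same order in $g$ as in $g'$. So the full profile is an equilibrium of $g$, a contradiction.

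2. Define a game $g$ as follows. The best response of agent $1$ is $\min(s_2,s_3)$, and agents $2$ and $3$ copy agent $1$. Choose the order of agent $3$ so that its restrictions to $s_1=0$ and to $s_1=1$ correspond to each other under exchanging the two values of $s_3$. Obtain $g'$ by exchanging the two values of $s_1$ in the order of agent $3$ only. Then $g$ has the two pure equilibria $(0,0,0)$ and $(1,1,1)$, whereas $g'$ has only $(0,0,1)$.

The other equilibria of the two games coincide. Indeed, only the happiness of agent $3$ can differ. If $\sigma_1=\{0,1\}$, it is the same in both games, by renaming the strategies of agent $1$. If $\sigma_1$ is a singleton and $\sigma_2=\sigma_3=\{0,1\}$, it is the same by renaming the strategies of agent $3$. In the remaining profiles that are not pure, one agent uses two strategies against a singleton, so he is unhappy in both games. The numbers of equilibria of $g$ and $g'$ thus differ by one.\qed
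\end{proof}

\section{Conclusion}

For finite two-agent games with strict preferences, and for happiness given by rules satisfying (R1)--(R3), the oddness theorem singles out four notions of discrete non deterministic equilibrium. Each agent has a single binary choice, between optimism and pessimism, and his behaviour on one table with three rows and two columns reveals it. Equal sizes of the two sets, avoidance of dominated strategies, irrelevance of comparisons across columns, and a representation by expected payoffs all follow from oddness. With three or more agents, individual ordinal happiness can still guarantee existence~\cite{LeRoux07}, but only by accepting profiles that no payoffs turn into Nash supports. Games with ties or partially ordered preferences, and the multi strategic games of~\cite{LeRoux07}, are not classified here. The theorems constrain notions for these larger classes through their restrictions to strict strategic games.

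\end{document}
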